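# HOW FAR THE KULLBACK–LEIBLER FORMULA EXTENDS FOR LARGE DEVIATIONS OF LINEAR COMBINATIONS OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

Groeneboom and Shorack (1981) identified the large deviation exponent of a linear combination of order statistics with a Kullback–Leibler number, assuming that a product of the score function and an extreme quantile is integrable. We keep their other assumptions and show that a corresponding product may grow at any subexponential rate. For every continuous distribution with a monotone density in the tail, we construct smooth scores showing that no weaker condition on a monotone bound for the score will do. When the density is monotone in both tails, the formula holds for all smooth scores if and only if all moments are finite. For a density of order $x^{-1-\alpha}$ we give an explicit smooth score whose exponent at all high levels is $\alpha/(1+\alpha)$ times the Kullback–Leibler number, the smallest ratio such a tail can produce. For a second score the exponent has no limit, and is governed by the largest power of 2 dividing the sample size.

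*Key words and phrases.* Large deviations, Sanov problem, linear combinations of order statistics, heavy tails, Bahadur slope.

## 1. Introduction and summary.

Let $\hat F_n$ be the empirical df of a sample $X_1,\dots,X_n$ from a continuous df $F$. Throughout, a *score* is a function $J\in L_1(0,1)$ that keeps one sign, without vanishing a.e., on some subinterval. Every continuous $J\not\equiv0$ on $[0,1]$ is a score. Put

$$T(G)=\int_0^1J(u)G^{-1}(u)\,du,\qquad T_n=T(\hat F_n),\qquad \Phi(s)=\int_{1-s}^1J(u)\,du. \tag{1.1}$$

The domain $D_J$ of $T$ consists of the df's $G$ for which the integral converges absolutely. We write $P_G$ for the law of $G$ and $\bar G=1-G$. Let $K(G,F)=\int\log(dG/dF)\,dG$ if $G\ll F$, and $K(G,F)=\infty$ otherwise. The quantities to be compared are

$$e_n(r)=-n^{-1}\log P(T_n\ge r),\qquad k(r)=\inf\{K(G,F):G\in D_J,\ T(G)\ge r\}. \tag{1.2}$$

The *Kullback–Leibler formula* is the assertion

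$$\lim_{n\to\infty}e_n(r)=k(r). \tag{1.3}$$

Groeneboom, Oosterhoff and Ruymgaart (1979), cited below as GOR (1979), treated scores that vanish near 0 and 1. Groeneboom and Shorack (1981), cited as GS (1981), removed the trimming. Set

$$Q_0(t)=|F^{-1}(e^{-t})|,\qquad Q_1(t)=|F^{-1}(1-e^{-t})|.$$

Their Corollary 3 gives (1.3) and the continuity of $k$ if $J$ is nonnegative with positive integral on some interval and

$$\int_0^{1/2}\{|J(s)|Q_0(c/s)+|J(1-s)|Q_1(c/s)\}\,ds<\infty\quad\text{for all }c>0. \tag{1.4}$$

Their Remark 8 reports that Oosterhoff (1978) needs no such condition when $J$ is nondecreasing.

Later, Boistard (2007) obtained functional large deviation principles for these statistics under other tail conditions, with a separate treatment of the exponential law. Duffy, Macci and Torrisi (2011) proved a sample path principle for order statistics and applied it to trimmed means. For the narrower zone of moderate deviations see Gao and Zhao (2011) and Gribkova (2017). Kullback–Leibler numbers can give the wrong exponent for irregular sets of df's, as shown by Bahadur and Zabell (1979) and GOR (1979). We know of no earlier determination of how far (1.4) can be relaxed, or of how large the error in (1.3) can be for a smooth score.

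Our main results are the constructions in Theorems 2 and 3. We first state the bound whose sharpness they establish. Let

$$V_0(s)=\min\Big\{\int_0^sJ^+,\int_0^sJ^-\Big\},\qquad V_1(s)=\min\Big\{\int_{1-s}^1J^+,\int_{1-s}^1J^-\Big\},$$

$$\gamma(c)=\limsup_{s\downarrow0}\ s\log^+\{V_0(s)Q_0(c/s)+V_1(s)Q_1(c/s)\}. \tag{1.5}$$

**THEOREM 1.** *Let $F$ be continuous and let $J$ be a score. Then $k:\mathbb R\to[0,\infty]$ is continuous, and $\limsup e_n(r)\le k(r)$ for every $r$. For every $c>0$ with $\gamma(c)<\infty$,*

$$\liminf_{n\to\infty}e_n(r)\ge\min\Big\{c,\ \frac{k(r)}{1+\gamma(c)/c}\Big\}. \tag{1.6}$$

*In particular, (1.3) holds if $\gamma(c)=0$ for all $0<c<k(r)$.*

**REMARK 1.** Either $Q_1(t)$ stays bounded as $t\to\infty$, or it is eventually nondecreasing. In the second case, for small $s$,

$$V_1(s)Q_1(c/s)\le\int_0^s|J(1-v)|Q_1(c/v)\,dv.$$

The left tail is similar. Thus (1.4) forces the expression in braces in (1.5) to tend to zero, whereas Theorem 1 allows it to grow like $\exp(o(1/s))$.

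**COROLLARY 1.** *Let $F$ be continuous and let $J$ be a score.*

(i) *If $J$ keeps one sign near 0 and one sign near 1, then (1.3) holds for all $r$, whatever the tails of $F$.*

(ii) *If $E|X_1|^p<\infty$ for some $p>0$, then $\liminf e_n(r)\ge k(r)\,p/(1+p)$ for all $r$. If all moments are finite, then (1.3) holds for all $r$.*

The next theorem shows that subexponential growth is the exact limit. It also locates the level at which the formula breaks down. Given a nondecreasing $w:(0,1)\to(0,1]$, let $\mathscr J_w$ be the class of scores $J\in C^\infty[0,1]$ that vanish near 0 and satisfy $|J(1-s)|\le w(s)$ for $0<s<1$. Define, with $\inf\emptyset=\infty$,

$$c^*=\inf\Big\{c>0:\ \limsup_{s\downarrow0}s\log^+[w(s)Q_1(c/s)]>0\Big\}. \tag{1.7}$$

**THEOREM 2.** *Let $F$ be continuous, with a nonincreasing density on some half-line $[x_0,\infty)$. Let $0<\kappa<\infty$.*

(i) *If $\kappa\le c^*$, then (1.3) holds for every $J\in\mathscr J_w$ and every $r$ with $k(r)=\kappa$.*

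(ii) *If $\kappa>c^*$, there are $J\in\mathscr J_w$ and $r$ such that*

$$\liminf_{n\to\infty}e_n(r)<k(r)=\kappa. \tag{1.8}$$

**COROLLARY 2.** *Let $F$ be continuous, with a density that is monotone near $-\infty$ and near $+\infty$. Then (1.3) holds for all $r$ and all scores in $C^\infty[0,1]$ if and only if all moments of $F$ are finite.*

These are statements about classes of scores. We do not claim that $\gamma\equiv0$ is necessary for an individual $J$.

For power tails we can write down scores for which the true exponent can be computed. Fix $a>0$ and require that

$$\Phi(s)=\exp(-a/s-s^{-3/4})-\exp(-s^{-1/4})\,\omega(1/s)\quad\text{for all small }s>0. \tag{1.9}$$

We use two choices of $\omega$, each with an associated integer sequence $j_n$.

- **Case A:** $\omega(t)=\sin^2\pi t$, and $j_n=1$.
- **Case B:** $\omega(t)=\cos^2(\pi t/2)$, and $j_n$ is the largest power of 2 that divides $n$.

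**THEOREM 3.** *Let $\alpha>0$. Suppose that the continuous df $F$ has, for large $x$, a density $f$ with $x^{1+\alpha}f(x)$ bounded away from 0 and $\infty$. Let $J\in L_1(0,1)$ vanish near 0 and satisfy (1.9). Then for all sufficiently large $r$,*

$$k(r)=(1+\alpha)a,\qquad e_n(r)=(1+\alpha-1/j_n)\,a+o(1)\quad\text{as }n\to\infty. \tag{1.10}$$

**REMARK 2.** For such an $F$, every score that vanishes near 0 has $\gamma(c)\le c/\alpha$. Letting $c\to\infty$ in Theorem 1 gives

$$\frac{\alpha}{1+\alpha}\,k(r)\le\liminf e_n(r)\le\limsup e_n(r)\le k(r). \tag{1.11}$$

In Case A the limit exists and equals the left side. In Case B a single statistic attains both ends of (1.11).

**REMARK 3.** The mechanism in Case A is as follows. Since $\Phi(1/n)$ is positive and roughly $e^{-an}$, one observation of size about $e^{an}$ makes $T_n$ large. This has probability about $e^{-\alpha an}$. A continuous df cannot let $\bar G$ jump from $1/n$ to 0, and $\Phi$ is negative on most of the way down. It must therefore confine its last mass $1/n$ to a comparatively short interval. The cost of this is set by the density rather than the tail, and is $(1+\alpha)a$. By Corollary 1(i), infinitely many sign changes of $J$ are needed for any failure of (1.3).

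We collect here four elementary facts used in Section 4. The last is an application of the standard method of types.

**PROPOSITION 1.** (i) *Let $B\subset A$ be Borel sets with $P_G(A)=p>0$, $P_F(A)\le q$ and $P_F(B)\le q\zeta$, where $q,\zeta>0$. Then*

$$K(G,F)\ge p\log\frac{p}{2eq}+P_G(B)\log\frac1\zeta. \tag{1.12}$$

*In particular, $K(G,F)\le b$ implies $P_F(A)\ge (p/(2e))e^{-b/p}$.*

(ii) *If $K(G,F)<\infty$ and $P_{G_1}\le(1+\eta)P_G$ with $\eta>0$, then*

$$K(G_1,F)\le(1+\eta)K(G,F)+\rho(\eta), \tag{1.13}$$

*where $\rho(\eta)=\log(1+\eta)+\eta\log(1+1/\eta)\to0$ as $\eta\downarrow0$.*

(iii) *For $G\in D_J$ and $0<\sigma<1$ we have, with absolutely convergent integrals,*

$$T(G)=\int_0^1J(u)\,G^{-1}(u\wedge(1-\sigma))\,du+\int_{\{\bar G\le\sigma\}}\Phi(\bar G(x))\,dx. \tag{1.14}$$

(iv) *Let $\hat p$ be the empirical law of $n$ independent draws from a law $p=(p_i)$ on a countable set. Suppose $\sum p_i^\lambda<\infty$ for some $0<\lambda<1$. Then there is a constant $C$ such that for all $n$ and $b$,*

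$$P(K(\hat p,p)\ge b)\le\exp\{-(1-\lambda)nb+Cn^\lambda\}. \tag{1.15}$$

**PROOF.** (i) Restricting both laws to the partition $B,\ A\setminus B,\ A^c$ does not increase $K$. The entropy of $P_G$ on this partition is at most $p\log(e/p)+p\log2$. This gives (1.12). For the last assertion take $B=\emptyset$.

(ii) Write $(1+\eta)G=G_1+\eta G_2$ with $G_2$ a df. The densities with respect to $F$ satisfy $g\ge g_1/(1+\eta)$ and $g\ge g_2/(1+1/\eta)$. Hence

$$(1+\eta)K(G,F)\ge K(G_1,F)+\eta K(G_2,F)-\rho(\eta),$$

and $K(G_2,F)\ge0$.

(iii) Put $x_\sigma=G^{-1}(1-\sigma)$, so that $\{\bar G\le\sigma\}=[x_\sigma,\infty)$. For $u>1-\sigma$,

$$G^{-1}(u)-x_\sigma=\int_{x_\sigma}^\infty1\{G(x)<u\}\,dx.$$

Multiply by $J(u)$, integrate over $u>1-\sigma$, and apply Fubini's theorem.

(iv) Each possible value $\nu$ of $\hat p$ has probability at most $e^{-nK(\nu,p)}$. Also $nK(\nu,p)=\sum_i\phi(n\nu_i,np_i)$, where $\phi(m,\mu)=m\log(m/\mu)-m+\mu\ge0$. The probability in (1.15) is therefore at most

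$$e^{-(1-\lambda)nb}\sum_\nu e^{-\lambda nK(\nu,p)}\le e^{-(1-\lambda)nb}\prod_iR(np_i),\qquad R(\mu)=\sum_{m\ge0}e^{-\lambda\phi(m,\mu)}.$$

For $\mu\le1$ we have $R(\mu)\le1+\mu^\lambda\sum_{m\ge1}(e/m)^{\lambda m}$. For $\mu>1$ we have $R(\mu)=O(\mu)$, because $\phi(m,\mu)\ge m$ when $m\ge e^2\mu$. Thus $\log R(\mu)\le C_\lambda\mu^\lambda$ for all $\mu>0$. □

## 2. Applications to particular distributions.

**EXAMPLE 1** (Logistic and lognormal laws). For the logistic df, $Q_1(t)\sim t$, so (1.4) excludes every continuous score with $J(1)\ne0$. For the standard lognormal df, $\log Q_1(t)\sim(2t)^{1/2}$, so (1.4) even excludes every score that behaves like a power of $1-u$ near 1. By Corollary 1(ii), formula (1.3) holds for both laws and every score.

**EXAMPLE 2** (Student laws). Let $F$ be the $t$ distribution with $\alpha$ degrees of freedom, so that $Q_1(t)$ is of order $e^{t/\alpha}$. No polynomial score satisfies (1.4), but all of them satisfy (1.3), by Corollary 1(i).

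Now take the bound $w(s)=\exp(-bs^{-\beta})$ with $b,\beta>0$. Then

$$c^*=\begin{cases}0,&\beta<1,\\ \alpha b,&\beta=1,\\ \infty,&\beta>1.\end{cases} \tag{2.1}$$

When $\beta=1$, Theorem 2 says that the formula is valid throughout $\mathscr J_w$ for Kullback–Leibler numbers up to $\alpha b$, and for no larger finite value.

## 3. Applications to Bahadur slopes.

**EXAMPLE 3.** Keep the df $F$ of Example 2. Let $J_0$ be a smooth score with compact support in $(0,1)$ and integral 1, that is, a smoothly trimmed mean. Multiply the right side of (1.9) by a smooth cutoff that equals 1 near 0 and vanishes outside a small neighborhood of 0. Call the product $\Psi$, and put

$$J(u)=J_0(u)+\Psi'(1-u).$$

All derivatives of $\Psi$ vanish at 0. Hence $J\in C^\infty[0,1]$, $\int J=1$, and Theorem 3 applies. By rescaling the cutoff we can make $J-J_0$ arbitrarily small, together with any finite number of its derivatives.

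Use $T_n$ to test $F$ against $F(\cdot-\mu)$. For $0<p<\alpha$, Markov's inequality gives

$$|\hat F_n^{-1}(u)|^p\le\frac{n^{-1}\sum|X_i|^p}{u\wedge(1-u)}.$$

Since $J$ vanishes to infinite order at both ends, $\limsup|T_n|$ is a.s. bounded by a constant under $F$. Under the alternative, the same is true of $\limsup|T_n-\mu|$. The function $e_n(\cdot)$ is monotone, so for all large $\mu$ the attained level $L_n=\exp(-ne_n(T_n))$ satisfies

$$-2n^{-1}\log L_n=2a(1+\alpha-1/j_n)+o(1)\quad\text{a.s.} \tag{3.1}$$

The Kullback–Leibler formula predicts the exact slope $2a(1+\alpha)$. In Case A the exact slope is $2a\alpha$, which for the Cauchy law is half the prediction. In Case B there is no exact slope. For the Cauchy law, the ratio of (3.1) to the prediction tends to $1/2$ along odd $n$, to $3/4$ along $n\equiv2 \pmod 4$, and to 1 along powers of 2.

## 4. Proofs.

We write $Y_1>\dots>Y_n$ for the observations in decreasing order, and $|B|$ for the Lebesgue measure of $B$. The following consequence of (1.1) is used twice:

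$$T_n\ge\Phi(j/n)Y_j-\|J\|_1\sqrt n\quad\text{if } Y_1-Y_j\le1\text{ and }|Y_l|\le\sqrt n\text{ for all }l>j. \tag{4.1}$$

Note also that $P(|X_1|\le\sqrt n)^n=e^{-o(n)}$.

**PROOF OF THEOREM 1.** *Continuity.* We use a uniform version of the displacement of mass argument of GOR (1979). Suppose $J\ge0$ with positive integral on an interval $I$ whose closure lies in $(0,1)$. For the other sign, reverse the displacement below. Fix $b,\eta>0$ and put

$$\Delta(u)=\frac{\eta}{1+\eta}\,\mathrm{dist}(u,I^c).$$

Given $G\in D_J$ with $K(G,F)\le b$, define $G_1\in D_J$ by $G_1^{-1}(u)=G^{-1}(u+\Delta(u))$. The map $u\mapsto u+\Delta(u)$ has slope at least $1/(1+\eta)$, so $P_{G_1}\le(1+\eta)P_G$.

By Proposition 1(i) and the uniform continuity of $F$, an interval of $G$-mass $p$ has length at least $\ell(p)>0$, where $\ell$ is nondecreasing and depends only on $F$ and $b$. Since $G$ is continuous,

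$$T(G_1)-T(G)\ge\int_IJ(u)\,\ell(\Delta(u))\,du\equiv d>0,$$

and $d$ does not depend on $G$. Hence (1.13) gives

$$k(t+d)\le(1+\eta)k(t)+\rho(\eta)\quad\text{whenever }k(t)<b. \tag{a}$$

If $k(r-)<\infty$, take $b>k(r-)$ and $t=r-d/2$. Then $k(r+)\le(1+\eta)k(r-)+\rho(\eta)$, and $\eta\downarrow0$ gives continuity at $r$. If $k(r-)=\infty$, continuity at $r$ follows from monotonicity.

*The lower bound for the probability.* Let $K(G,F)<\infty$. The df's defined by $G_\delta^{-1}(u)=G^{-1}(\delta+(1-2\delta)u)$ have compact support, and (1.13) gives $\limsup_{\delta\downarrow0}K(G_\delta,F)\le K(G,F)$. Taking $G=F$ shows that

$$k(r)\to0\quad\text{as }r\to-\infty. \tag{4.2}$$

The value $G_\delta^{-1}(u)$ lies between $G^{-1}(u)$ and $G^{-1}(1/2)$. So if $G\in D_J$, dominated convergence gives $T(G_\delta)\to T(G)$. Since $k$ is continuous, it suffices to prove $\limsup e_n(r)\le K(G,F)$ for compactly supported $G$ with $T(G)>r$ and $K(G,F)<\infty$.

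Under sampling from such a $G$, bounded convergence gives $T_n\to T(G)$ a.s. For $\eta>0$, the event

$$\Big\{T_n\ge r,\ \sum_i\log\frac{dG}{dF}(X_i)\le n(K(G,F)+\eta)\Big\}$$

therefore has probability tending to 1 under $G$. Its probability under $F$ is at least $(1-o(1))e^{-n(K(G,F)+\eta)}$, as required.

*The upper bound for the probability.* Write $X_i=F^{-1}(\xi_i)$, where the $\xi_i$ are independent uniform rv's with empirical df $\hat\Gamma_n$. Fix $0<\eta<1/2$ and a large integer $t_0>c$. Let $E_n$ be the event that, for every integer $t>t_0$, each of the intervals $(0,e^{1-t})$ and $(1-e^{1-t},1)$ contains at most $cn/t$ of the $\xi_i$. This restriction corresponds to the logarithmic weight function of GS (1981).

With $l=\lfloor cn/t\rfloor+1$ and $t_0$ large, a given interval violates the restriction with probability at most

$$\binom nl e^{(1-t)l}\le(e^2te^{-t}/c)^l\le e^{-(1-\eta)tl}\le e^{-(1-2\eta)cn-\eta t}.$$

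Hence

$$P(E_n^c)=O(e^{-(1-2\eta)cn}). \tag{b}$$

We now partition $(0,1)$, apart from countably many points, in three stages.

First form *blocks*. The central block is $(e^{-t_0},1-e^{-t_0})$. For each integer $t>t_0$ there is a left block $(e^{-t},e^{1-t})$ and a right block $(1-e^{1-t},1-e^{-t})$.

Next cut the blocks into open intervals, called *cells*. Let osc denote the oscillation of $F^{-1}$ on a cell. Cut the central block into finitely many cells with $\|J\|_1\,\mathrm{osc}\le\eta$. Cut the $t$th right block into $N_t$ cells with $V_1(c/t)\,\mathrm{osc}\le\eta/t^2$. Since $F^{-1}$ is monotone, we can arrange that

$$N_t\le1+\eta^{-1}t^2V_1(c/t)\{Q_1(t)+|F^{-1}(1/2)|\}.$$

By (1.5),

$$\limsup_{t\to\infty}t^{-1}\log N_t\le\gamma(c)/c. \tag{c}$$

Orient these cells to the right if $V_1(c/t)=\int_{1-c/t}^1J^-$, and to the left otherwise. Treat the left blocks in the same way, using $V_0$, $Q_0$ and $\int_0^{c/t}J^-$. Orient the central cells arbitrarily.

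Finally cut each cell $C$ into *pieces* $C_0,C_1,\dots$ of lengths $|C|(1-e^{-\eta})e^{-\eta m}$, $m\ge0$, which follow one another in the direction of the orientation.

Let $p=(p_i)$ list the lengths of all pieces, and let $\hat p$ list the proportions of the $\xi$'s that fall in them. For $0<\lambda<1$, Hölder's inequality shows that the $t$th right block contributes $O(N_t^{1-\lambda}e^{-\lambda t})$ to $\sum p_i^\lambda$. The left blocks are similar. By (c),

$$\sum_ip_i^\lambda<\infty\quad\text{if }0<1-\lambda<\frac1{1+\gamma(c)/c}. \tag{d}$$

Given the sample, form a df $\Gamma$ by spreading the empirical mass of each piece $C_m$ uniformly over the next piece $C_{m+1}$ of the same cell. Its Kullback–Leibler number with respect to the uniform law is $K(\hat p,p)+\eta$. Let $G$ be its image under $F^{-1}$. Then $G$ has compact support, and

$$K(G,F)\le K(\hat p,p)+\eta.$$

The shift preserves the order of the pieces. So for a.e. $u$, the relation $\hat\Gamma_n^{-1}(u)\in C_m$ implies $\Gamma^{-1}(u)\in C_{m+1}$. Consequently

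$$J(u)\{\hat F_n^{-1}(u)-G^{-1}(u)\}\le\begin{cases}J^-(u)\,\mathrm{osc}&\text{if $C$ is oriented to the right},\\ J^+(u)\,\mathrm{osc}&\text{if $C$ is oriented to the left}.\end{cases}$$

On $E_n$, the point $\hat\Gamma_n^{-1}(u)$ can lie in the $t$th right block only if $u\ge1-c/t$, and in the $t$th left block only if $u\le c/t$. Each of these blocks thus contributes at most $\eta/t^2$ to $T_n-T(G)$. The central block contributes at most $\eta$. Hence $T(G)\ge T_n-3\eta$ on $E_n$, and

$$P(T_n\ge r)\le P(E_n^c)+P\{K(\hat p,p)\ge k(r-3\eta)-\eta\}.$$

From (b), (d) and (1.15),

$$\liminf e_n(r)\ge\min\{(1-2\eta)c,\ (1-\lambda)(k(r-3\eta)-\eta)\}.$$

Let $\eta\downarrow0$, and then let $1-\lambda$ increase to the bound in (d). This proves (1.6). The last assertion follows on letting $c\uparrow k(r)$; it is immediate if $k(r)=0$. □

**PROOF OF COROLLARY 1.** In (i), $V_0(s)=V_1(s)=0$ for small $s$, so $\gamma\equiv0$. In (ii), Markov's inequality gives $Q_0(t)+Q_1(t)=O(e^{t/p})$ as $t\to\infty$, so $\gamma(c)\le c/p$. Let $c\to\infty$ in (1.6). □

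**PROOF OF THEOREM 2.** For $J\in\mathscr J_w$ and small $s$ we have $V_0(s)=0$ and $V_1(s)\le w(s)$. Thus $\gamma(c)=0$ for $c<c^*$, and (i) follows from Theorem 1.

Now let $\kappa>c^*$. There are $0<c'<\kappa$ and $\delta>0$ such that

$$w(s)Q_1(c'/s)\ge e^{3\delta/s} \tag{a}$$

for a sequence of values $s\downarrow0$. We consider only these values. In particular $\bar F>0$ everywhere. The function $H=-\log\bar F$ is continuous, increases to $\infty$, and satisfies $H(Q_1(t))=t$ for large $t$.

Choose $\beta\in(c'/\kappa,1)$. Then choose $\theta\in((1+\beta)/2,1)$ so close to 1 that $c=\theta\kappa$ satisfies

$$c'<\beta c,\qquad \theta c+(1-\beta)\delta/2>\kappa. \tag{b}$$

Take $C^\infty$ functions $\chi_1,\chi_2$ with values in $[0,1]$ and with compact supports in $(\beta,\theta)$ and $(\theta,2)$ respectively. We require that $\chi_1=1$ on an interval $I$ of length $(1-\beta)/2$, and that $\chi_2(1)=1$.

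*One oscillation.* We first locate a long stretch on which $H$ changes little. By (a), for small $s$ we have $1\le H\le c'/s$ on the interval

$$[\,e^{2\delta/s}/w(s),\ e^{3\delta/s}/w(s)\,].$$

This interval contains $N=\lfloor\delta/(3s\log(1/s))\rfloor$ abutting intervals of the form $[x,x/s^3]$. For one of them,

$$H(x/s^3)/H(x)\le(c'/s)^{1/N}=1+o(1).$$

Fix this $x=x(s)$, and set

$$n=\lceil H(x/s^3)/c\rceil,\qquad \epsilon=s^2/x,\qquad h=w(s)e^{-\delta/s}.$$

As $s\downarrow0$ we have $x\to\infty$, $n\to\infty$ and $H(x)\sim cn$. Since $ns\le c'/c+s$, for small $s$

$$ns<\beta,\qquad \epsilon\le he^{-\delta n},\qquad h\le w(s)e^{-\delta n}. \tag{c}$$

Define

$$\Phi_s(v)=\epsilon\chi_2(nv)-h\chi_1(nv).$$

Its support lies in $(s,2/n)$, and its $m$th derivative is $O(n^me^{-\delta n}w(s))$ for each $m$. In particular $|\Phi_s'(v)|\le w(v)$ for all $v\in(0,1)$ when $s$ is small.

We claim that for small $s$,

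$$\int\Phi_s(\bar G(z))\,dz\le s\quad\text{for every }G\text{ with }K(G,F)\le\kappa. \tag{d}$$

All such $G$ are continuous. By Proposition 1(i), there is an $M$ with $P_G([-M,M]^c)<1/2$ for all of them. Put

$$y=G^{-1}(1-\theta/n),\qquad B=\{z:n\bar G(z)\in I\}\subset[y,\infty).$$

For $n\ge4$ the integrand in (d) is positive only within $[-M,y)$. The integral is therefore at most $\epsilon(y+M)-h|B|$.

Suppose (d) fails. Then $y+M>x/s$, so for small $s$ we have $y\ge2x\ge M$. It follows that $|B|\le2\epsilon y/h\le2ye^{-\delta n}$. By monotonicity, the density of $F$ on $[y,\infty)$ is at most $2\bar F(y/2)/y$. Hence

$$P_F[y,\infty)\le e^{-H(x)},\qquad P_F(B)\le4e^{-\delta n}e^{-H(x)}.$$

The $G$-masses of these two sets are $\theta/n$ and $(1-\beta)/(2n)$. By (1.12),

$$K(G,F)\ge\frac\theta n\Big\{H(x)-\log\frac{2en}\theta\Big\}+\frac{1-\beta}{2n}(\delta n-\log4).$$

The right side does not depend on $G$, and tends to $\theta c+(1-\beta)\delta/2>\kappa$. This contradiction proves (d).

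*The score.* Choose small admissible values $s_1>s_2>\cdots$ such that $\sum s_i\le1$ and the $\Phi_{s_i}$ have disjoint supports in $(0,1/2)$. Put

$$\Phi=\sum_i\Phi_{s_i},\qquad J(u)=\Phi'(1-u).$$

All derivatives of $\Phi$ tend to 0 at 0, so $J\in\mathscr J_w$.

Apply (1.14) with $\sigma=1/2$. The first integral vanishes, because $J=0$ on $(0,1/2]$ and $\Phi(1/2)=0$. By (d), $T(G)\le1$ for every $G\in D_J$ with $K(G,F)\le\kappa$. Thus $k(2)\ge\kappa$. By (4.2) and the continuity of $k$, there is an $r$ with $k(r)=\kappa$.

Now take $s=s_i$ and the corresponding $x$ and $n$. The event that $X_1\ge x/s^3$ and $|X_l|\le\sqrt n$ for $2\le l\le n$ has probability at least $e^{-cn-o(n)}$. On this event, (4.1) and (c) give

$$T_n\ge\epsilon x/s^3-\|J\|_1\sqrt n\ge n-\|J\|_1\sqrt n,$$

which exceeds $r$ for large $i$. Hence $\liminf e_n(r)\le c<\kappa$. □

**PROOF OF COROLLARY 2.** Sufficiency is contained in Corollary 1(ii). Suppose some moment of $X_1^+$ is infinite. Then $\limsup_{t\to\infty} t^{-1}\log Q_1(t)>0$, since otherwise $\int_1^\infty Q_1(t)^pe^{-t}\,dt<\infty$ for all $p$. So $c^*=0$ for $w\equiv1$, and Theorem 2(ii) applies. For the left tail, replace $X_i$ by $-X_i$ and $J(u)$ by $-J(1-u)$. This changes neither $T_n$ nor $k$. □

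**PROOF OF THEOREM 3.** Near 1, $J$ agrees a.e. with a continuous function that is not identically zero, so $J$ is a score. Put

$$\kappa=(1+\alpha)a,\qquad \beta_n=1+\alpha-1/j_n,\qquad \epsilon(t)=\exp(-at-t^{3/4}).$$

Let $Z$ be the zero set of $\omega$: the integers in Case A, the odd integers in Case B. In both cases:

- $\omega(t)\ge\mathrm{dist}(t,Z)^2$;
- $n/j_n\in Z$;
- if $l$ is a positive integer with $n/l\in Z$, then $j_n$ divides $l$.

For an integer $m\ge2$ write $\tau=1/(m+1)$, and define

$$I_m=\{v\in[\tau^2,\tau]:\mathrm{dist}(1/v,Z)\ge\tau^4\},$$

$$h_m=\tfrac12\tau^8\exp(-\tau^{-1/2}),\qquad y_m=\frac1{2m^2\epsilon(m)},\qquad \zeta_m=\frac1{y_mh_m}.$$

Below, the constants $C$ and those implied by $O(\cdot)$ depend only on $F$ and $a$. For large $m$ we have $\epsilon(m)\le h_m$, and (1.9) gives

$$\Phi(v)\le-h_m\quad\text{if }\tau^2\le v\le1/m\text{ and }\mathrm{dist}(1/v,Z)\ge\tau^4. \tag{a}$$

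The set $(0,1/m]\setminus I_m$ consists of $(0,\tau^2)$, $(\tau,1/m]$, and at most $\tau^{-2}$ intervals of length at most $2\tau^4$. Thus

$$(0,1/m]\setminus I_m\text{ is a union of }O(m^2)\text{ intervals of total length }O(m^{-2}). \tag{b}$$

Also

$$\log y_m=am+m^{3/4}+O(m^{1/2}),\qquad \log(1/\zeta_m)=am+m^{3/4}+O(m^{1/2}). \tag{c}$$

Fix $m_0\ge2$ so large that all assertions made in this proof for large $m$ hold for $m\ge m_0$. With $\sigma=1/m_0$, we also require that $J=0$ on $(0,\sigma]$ and that (1.9) holds on $(0,\sigma]$.

Call $G$ *tame* if $P_G([-M,M]^c)<\sigma$. Choose $M$ so large that every $G$ with $K(G,F)\le\kappa$ is tame, which is possible by Proposition 1(i), and so large that

$$P(\hat F_n\text{ is not tame})\le2^nP(|X_1|>M)^{\sigma n}\le e^{-\kappa n}. \tag{d}$$

We prove (1.10) for every $r\ge M\|J\|_1+1+M\sup_m y_m^{-1}$.

*Step 1. The form of a tame df with $T(G)\ge r$.* Let $G\in D_J$ be such a df. The first integral in (1.14) is at most $M\|J\|_1$. Write the second as $S^+-S^-$, the integrals of the positive and negative parts of its integrand. By the choice of $r$,

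$$S^-\le S^+,\qquad S^+\ge1,\qquad S^+y_m\ge M\text{ for all }m.$$

Since $\sum_{m\ge2}m^{-2}<1$, there is an $m\ge m_0$ such that the set

$$\{x:\tau<\bar G(x)\le1/m,\ \Phi(\bar G(x))>0\}$$

contributes at least $S^+/m^2$ to $S^+$. Let $y$ be the supremum of this set. The set lies in $[-M,y]$, and the integrand is at most $\epsilon(m)$ on it. Hence $y+M\ge2S^+y_m$, and so $y\ge S^+y_m$.

Put $B=\{x:\bar G(x)\in I_m\}$. By (a), $h_m|B|\le S^-\le S^+$. We conclude that

$$y\ge y_m,\qquad B\subset[y,\infty),\qquad |B|\le\zeta_my. \tag{e}$$

We shall apply (e) both to continuous df's and to $\hat F_n$.

*Step 2. The bound $k(r)\ge\kappa$.* Suppose $G\in D_J$ has $T(G)\ge r$ and $K(G,F)\le\kappa$. Then $G$ is tame and continuous. In the notation of Step 1, (b) gives

$$\tau\le P_G[y,\infty)\le1/m,\qquad P_G(B)=|I_m|=m^{-1}+O(m^{-2}).$$

By (e) and the upper bound on $f$, for large $m$,

$$P_F[y,\infty)\le Cy_m^{-\alpha},\qquad P_F(B)\le Cy_m^{-\alpha}\zeta_m.$$

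Now (1.12) and (c) give

$$K(G,F)\ge\kappa+(1+\alpha)m^{-1/4}-O(m^{-1/2}),$$

which exceeds $\kappa$ for large $m$. This contradiction shows that $k(r)\ge\kappa$.

*Step 3. The upper bound for the probability.* Suppose $\hat F_n$ is tame and $T_n\ge r$. Since $1-\hat F_n=l/n$ on $[Y_{l+1},Y_l)$, Step 1 gives $y=Y_i$ for an index $i$ satisfying

$$m=\lfloor n/i\rfloor\ge m_0,\qquad \Phi(i/n)>0. \tag{f}$$

For such an $i$ let $L=\{l:l/n\in I_m\}$, a subset of $\{1,\dots,i-1\}$. Then (e) says that the event

$$A_i=\Big\{Y_i\ge y_m,\ \sum_{l\in L}(Y_l-Y_{l+1})\le\zeta_mY_i\Big\}$$

occurs. We claim that (f) implies

$$\#L\ge i\,\{1-1/j_n-O(1/m)\}. \tag{g}$$

Suppose first that $n\ge\tau^{-4}$. By (b), the number of $l\le i$ outside $L$ is $O(nm^{-2}+m^2)=O(i/m)$, which gives (g).

Suppose next that $n<\tau^{-4}$. For $l\le n$, either $n/l\in Z$ or $\mathrm{dist}(n/l,Z)\ge1/l>\tau^4$. By (a) and (f), $n/i\in Z$, so $j_n$ divides $i$. An index $l\le i$ outside $L$ must therefore be a multiple of $j_n$, or satisfy $l<n\tau^2$, or satisfy $n\tau<l<i$. Since $i(1-\tau)\le n\tau<i$, these three classes have at most $i/j_n$, $i\tau$ and $i\tau$ members. This proves (g).

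To estimate $P(A_i)$ we use normalized logarithmic spacings, as in Rényi's representation:

$$d_l=l\log(Y_l/Y_{l+1})\quad(l<i),\qquad d_i=i\log(Y_i/y_m).$$

For large $m$, the joint density of $\log Y_1,\dots,\log Y_i$ on $\{Y_i\ge y_m\}$ is at most $(Cn)^i\prod_{l\le i}Y_l^{-\alpha}$. So the density of $(d_1,\dots,d_i)$ on $[0,\infty)^i$ is at most

$$\frac{(Cn)^i}{i!}\,y_m^{-\alpha i}\exp\Big(-\alpha\sum_{l\le i}d_l\Big).$$

On $A_i$ we have $\sum_{l\in L}d_l\le i\zeta_m$. This simplex has volume $(i\zeta_m)^{\#L}/(\#L)!\le e^i\zeta_m^{\#L}$. Each remaining coordinate integrates to $1/\alpha$, and $n^i/i!\le(e(m+1))^i$. Therefore

$$P(A_i)\le(Cm)^i\,y_m^{-\alpha i}\,\zeta_m^{\#L}.$$

Using (c), (g) and $\alpha\le\beta_n\le1+\alpha$, we obtain for large $m$

$$-\log P(A_i)\ge i\{\beta_n(am+m^{3/4})-O(m^{1/2})\}\ge\beta_na\,i(m+1)\ge\beta_nan.$$

Summing over $i$ and adding (d) gives

$$P(T_n\ge r)\le(n+1)e^{-a\beta_nn}. \tag{h}$$

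*Step 4. The lower bound for the probability.* Let $n\to\infty$ through values for which $j_n$ equals a fixed $j$. Then $\Phi(j/n)=\epsilon(n/j)$ for large $n$. Put $z=n/\epsilon(n/j)$, so that $\log z=an/j+o(n)$. Consider the event

$$X_1\in[z,2z],\qquad X_2,\dots,X_j\in[X_1,X_1+1],\qquad |X_l|\le\sqrt n\ \text{ for }j<l\le n.$$

On it, (4.1) gives $T_n\ge n-\|J\|_1\sqrt n\ge r$ for large $n$. By the lower bound on $f$, its probability is at least

$$C^{-j}z^{1-j(1+\alpha)}e^{-o(n)}=e^{-a\beta_nn-o(n)}.$$

Together with (h), this proves $e_n(r)=a\beta_n+o(1)$ along every sequence on which $j_n$ is constant.

Taking $j=1$ gives $\liminf e_n(r)\le\alpha a$, so (1.11) yields $k(r)\le\kappa$. By Step 2, $k(r)=\kappa$.

Finally, along a sequence with $j_n\to\infty$ we have $a\beta_n\to\kappa$. There (h) and Theorem 1 give $e_n(r)\to\kappa$. Every sequence of sample sizes has a subsequence on which $j_n$ is constant or tends to infinity, so (1.10) follows. □
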